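# THE WORST-CASE RATE OF STOCHASTIC GRADIENT ESTIMATION FOR GIBBSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Younes' stochastic gradient algorithm for a fully observed, identifiable exponential family of homogeneous finite-range Gibbs fields on a cube of side $L$ in $\mathbf Z^\nu$, $\nu\ge2$. The gains decrease polynomially, and the parameter is projected on a compact convex set. After $n$ sweeps of the Gibbs sampler, the mean square distance to the maximum likelihood estimator is $O((\log n)^{-1/(\nu-1)})$, uniformly in $L$ and in the data, with no mixing assumption. A nearest-neighbour model with two unknown parameters shows that this uniform rate is optimal. In the same model, the exact free-boundary estimator has error of order $L^{-1/2}$ along a sequence of true parameters, which is also the worst possible order. For imperfect observations, strong concavity of the likelihood alone gives no uniform rate.

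Keywords: Gibbs field; maximum likelihood; stochastic gradient algorithm; Gibbs sampler; metastability; relative entropy.

## 1. Introduction

Younes [1], [2], [3] computes the maximum likelihood estimator (m.l.e.) of a Gibbs field by running one Gibbs sampler and correcting its parameter along the way. The method is now also known as persistent contrastive divergence (Tieleman [8]). Two limit theorems in [1] require no mixing condition: the algorithm converges on a fixed domain if the gains are small, and the m.l.e. is consistent as the domain grows. Neither has a rate, and the constants in the first depend on the domain. In this paper we find the best rates that can be attached to them for fully observed exponential families.

Let $D=\{1,\dots,L\}^\nu$ with $\nu\ge2$, and let $F$ be a finite set. We consider the laws on $F^D$
$$\pi_\theta(x)=\exp\big(-U(x)-\langle\theta,H(x)\rangle\big)/Z(\theta),\tag{1}$$
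where $\theta$ belongs to a compact convex set $\Theta\subset\mathbf R^d$. Here $U=\sum_{A\subset D}U_A$ and $H=\sum_{A\subset D}H_A$ are the free-boundary energies of two translation-invariant potentials. Their terms vanish when the diameter of $A$, in the maximum norm, exceeds a fixed integer $r\ge1$. We take $L>2r$.

We assume *identifiability*: distinct points of $\mathbf R^d$ define distinct local specifications (one-site conditional laws) on $\mathbf Z^\nu$. Given data $x_0$, the m.l.e. $\hat\theta$ maximizes $\pi_\theta(x_0)$ over $\Theta$. We write $\bar H=H/|D|$.

Later analyses of the algorithm rest on ergodicity bounds for the sampler (Younes [7], Atchadé–Fort–Moulines [9]), which deteriorate with $L$ at low temperature. Domke [10] obtains polynomial bounds by restricting $\Theta$ to rapidly mixing parameters, and Valsecchi Oliva–Akyildiz–Duncan [11] treat a diffusion version. Decelle–Furtlehner–Seoane [12] show numerically that an unequilibrated sampler changes what is learned. We know of no earlier matching bounds that are uniform in the domain and allow phase transitions.

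For the m.l.e. itself, Comets [4] and Comets–Gidas [5] prove consistency irrespective of phase transitions. Janžura [6] proves asymptotic normality under weak dependence.

In the plane our results are as follows.

- The algorithm reaches accuracy $\varepsilon$ after $\exp(C/\varepsilon^2)$ sweeps, whatever the size of the picture.
- In one fixed model, for each small $\varepsilon$, there is a true parameter for which $\exp(c/\varepsilon^2)$ sweeps do not suffice. That parameter has a unique Gibbs measure. The bound holds from an open set of initial parameters, even if the sampler starts at the data.
- The worst-case error of the exact m.l.e. is of order $|D|^{-1/4}$.

The example has two phases whose free energies are tangent at one parameter. At distance $\varepsilon$ from it, the phases give values of $\bar H$ that differ by order $\varepsilon$, while their free energies differ only by order $\varepsilon^2$. The first quantity displaces the estimate, and the second determines how long the displacement lasts.

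Several tools are borrowed. The use of free energy as a Lyapunov function goes back to Holley [13]; see Liu et al. [14] for slowly mixing chains. The restriction to small contours in section 3.2 and the path bound in A.3.1 follow Schonmann [15]. Step A.3.2 is a nonlinear form of the detectability lemma (Anshu–Arad–Vidick [17]).

Section 2 states the results. Section 3 proves the lower bounds, and the appendix proves the upper bounds.

## 2. Rates of estimation

### 2.1 Fully observed data

A *sweep* with parameter $\theta$ visits each site once and redraws its value from the local specification of $\pi_\theta$. The order of the visits is deterministic and may change between sweeps. Starting from $(\theta_0,X_0)\in\Theta\times F^D$, obtain $X_{n+1}$ from $X_n$ by a sweep with parameter $\theta_n$, and put
$$\theta_{n+1}=\Pi\Big(\theta_n+\sigma_{n+1}\big(\bar H(X_{n+1})-\bar H(x_0)\big)\Big),\tag{2}$$
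where $\Pi$ is the Euclidean projection on $\Theta$. This is the projected form of algorithm (5) of [1], with the statistic read at the end of each sweep.

**Theorem 1.** *Let $\sigma_n=\sigma_1n^{-\gamma}$, with $\sigma_1>0$ and $0<\gamma\le1$. There is a constant $C$ such that, for all $n\ge2$,*
$$E|\theta_n-\hat\theta|^2\le C(\log n)^{-1/(\nu-1)}.$$
*It does not depend on $L$, $x_0$, $\theta_0$, $X_0$ or the order of the visits.*

We now define the example. The value at a site is $x_s=(\eta_s,a_s,a'_s)\in\{0,1\}\times\{-1,1\}^2$. Put
$$U=2\nu J\sum_s\eta_s-2J\sum_{\{s,s'\}}\eta_s\eta_{s'},\qquad H=-\sum_s\Big((1+\eta_s)a_s,\ \tfrac12(1-\eta_s)a'_s\Big),\tag{3}$$
where $\{s,s'\}$ runs over nearest-neighbour pairs in $D$. The coupling $J=J(\nu)$ is a known large constant, fixed in (11) below. The unknown parameter is
$$\theta=(t,u)\in\Theta=[-1,1]\times[-2M,2M],\qquad M=8\nu J+4.$$
The model is identifiable, as one sees by changing a sign at a site where $\eta_s=0$.

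**Theorem 2.** *For model (3) there are constants $c,C>0$ with the following property. Let*
$$N=\exp\big(c\,\varepsilon^{-2(\nu-1)}\big),\qquad C\varepsilon^{-2}\le L\le N.$$
*Let $x_0$ be the restriction to $D$ of a sample from the unique Gibbs measure with parameter $\theta_*=(\varepsilon,0)$. Run (2) with any gains in $[0,1]$, which may depend on the data and on the simulation so far. With probability tending to $1$ as $\varepsilon\downarrow0$, uniformly in the other choices, $|\hat\theta-\theta_*|\le\varepsilon/2$ and the following hold.*

*(a) If $|u_0|\ge M$ and $X_0$ is arbitrary, then $|\theta_n-\hat\theta|\ge\varepsilon$ for all $n\le N$.*

*(b) If $|\theta_0-\theta_*|\le\varepsilon/2$ and $X_0$ has $\eta\equiv0$, then $|\theta_n-\hat\theta|\ge\varepsilon$ for all $n\le N$ such that $\sigma_1+\dots+\sigma_n\ge12$.*

Choose $\varepsilon$ so that $N=n$. For model (3), any fixed $\theta_0$ as in (a), and the gains of Theorem 1 with $\sigma_1\le1$, the two theorems give
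$$\sup_{L,\,x_0}E|\theta_n-\hat\theta|^2\asymp(\log n)^{-1/(\nu-1)}.$$
If $\sigma_1>1$, the same holds after dividing $H$ by $\sqrt{\sigma_1}$ and multiplying $\Theta$ and $\theta_0$ by $\sqrt{\sigma_1}$.

Part (b) concerns the advice in [1] to begin with a good preliminary estimate. Even when started at the true parameter, the algorithm can leave it and stay away.

### 2.2 The exact estimator

The next theorem gives the best uniform rate in the consistency theorem of [1], for fully observed models of the form (1).

**Theorem 3.** *(a) There is a constant $C$ such that, for every $\theta_*\in\Theta$ and every Gibbs measure $P_*$ with this parameter,*
$$P_*\big(|\hat\theta-\theta_*|\ge CL^{-1/2}\big)\le\exp(-L^{\nu-1}).$$

*(b) In model (3), if $\theta_*=(\frac18L^{-1/2},0)$, then $|\hat\theta-\theta_*|\ge\frac14L^{-1/2}$ with probability tending to $1$ as $L\to\infty$.*

The loss in (b) is due to the estimator. The sites with $\eta_s=0$ form a positive fraction of $D$, because the local specifications are bounded below. The averages of $a_s$ and $a'_s$ over these sites estimate $\tanh t$ and $\tanh(u/2)$. They recover $\theta_*$ with error $O_P(L^{-\nu/2})$, uniformly on $\Theta$.

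Both lower bounds concern uniform rates: the true parameter depends on $n$ or on $L$. We do not determine the rate at a fixed $\theta_*$. Theorem 2 also does not cover matrix gains, or a start with both $\theta_0$ near $\theta_*$ and $X_0=x_0$.

### 2.3 Imperfect observations

Suppose that only $Y_s=b(X_s)$ is observed, for a given function $b$ on $F$. Let $y_0$ be the observation, and let $\hat\theta$ maximize its likelihood. Following [1], run a second sampler $\tilde X_n$ for the law $\pi_{\theta_n}(\cdot\mid Y=y_0)$, and put
$$\theta_{n+1}=\Pi\Big(\theta_n+\sigma_{n+1}\big(\bar H(X_{n+1})-\bar H(\tilde X_{n+1})\big)\Big).\tag{4}$$
Consider two conditions, with constants $\kappa,\kappa'>0$:
$$\operatorname{var}_\theta(H)-\operatorname{var}_\theta(H\mid Y=y_0)\ge\kappa|D|\,I\quad\text{for }\theta\in\Theta,\tag{5}$$
$$\operatorname{var}_\theta(H\mid Y=y_0)\le\kappa'|D|\,I\quad\text{for }\operatorname{dist}(\theta,\Theta)\le1.\tag{6}$$
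The first says that the log-likelihood is strongly concave.

**Theorem 4.** *Use the gains of Theorem 1.*

*(a) Under (5) and (6), the bound of Theorem 1 holds for (4), with $C$ depending also on $\kappa$ and $\kappa'$.*

*(b) There is a model satisfying (5), with one $\kappa$ for all $L$ and $y_0$, together with a true parameter, an initialization and an order of visits, such that*
$$\inf_n\ \liminf_{L\to\infty}E|\theta_n-\hat\theta|^2>0.$$

## 3. Examples

### 3.1 Generalities

Extend $\eta$ by $0$ outside $D$. Let $\partial\eta$ be the set of lattice edges whose ends carry different values, so that $U=J|\partial\eta|$ in (3). Write $|\eta|=\sum_s\eta_s$ and $\bar\eta=|\eta|/|D|$, and define
$$\mu_\lambda(\eta)\propto\exp(-J|\partial\eta|+\lambda|\eta|).$$
This is the Ising model with field $\lambda/2$ and minus boundary condition. Summing over the signs shows that, under $\pi_\theta$, the law of $\eta$ is $\mu_{g(\theta)}$, where
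$$g(t,u)=\log\frac{\cosh2t}{\cosh t\,\cosh(u/2)}.\tag{7}$$

A visit of the sampler to $s$ can be made in two stages. If $s$ has $j$ neighbours with $\eta=1$, first set $\eta_s=1$ exactly when a fresh uniform variable is below
$$\big(1+\exp(-g(\theta)-2J(j-\nu))\big)^{-1}.\tag{8}$$
Then draw the two signs given $\eta_s$. The threshold (8) increases with $j$ and with $g(\theta)$, and it does not involve the signs.

Consider a configuration drawn from a Gibbs measure with parameter $\theta$, or produced by one sweep with parameter $\theta$. Given $\eta$, its signs are independent. With $\rho=\bar\eta$, the conditional mean of $-\bar H$ is
$$\Big(m_\rho(t),\ \tfrac12(1-\rho)\tanh\tfrac u2\Big),\qquad m_\rho(t)=(1-\rho)\tanh t+2\rho\tanh2t.\tag{9}$$
Note that $m_\rho(t)=(1+3\rho)t+O(t^3)$. Call the configuration *$\theta$-typical* if each coordinate of $-\bar H$ is within $\varepsilon/100$ of (9). By Hoeffding's inequality, this fails with probability at most $4\exp(-\varepsilon^2|D|/80000)$.

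We use two standard facts on the Ising model in $\mathbf Z^\nu$ (Friedli–Velenik [18], chapters 3 and 6).

- At $\lambda=0$, the limits $\mu^-$ and $\mu^+$ with boundary values $0$ and $1$ are ergodic. They are exchanged by $\eta\mapsto1-\eta$.
- For $\lambda>0$, the Gibbs measure is unique and stochastically dominates $\mu^+$.

Let $\rho_\pm=\mu^\pm(\eta_s=1)$. Lemma 1(i) below gives $\rho_+=1-\rho_-\ge0.995$.

For $\theta_*=(\varepsilon,0)$ we have $g(\theta_*)>0$. The Gibbs measure is therefore unique, and the data have $\bar\eta\ge0.99$ with probability tending to $1$ as $L\to\infty$, uniformly in $\varepsilon$. Write $-\bar H(x_0)=(z_1,z_2)$. If $\varepsilon\to0$ and $\varepsilon^2|D|\to\infty$, then (9) shows that, with probability tending to $1$,
$$|z_1-4\varepsilon|\le0.05\,\varepsilon,\qquad|z_2|\le0.01\,\varepsilon.\tag{10}$$

### 3.2 Lifetime of the low-density phase

Call two edges adjacent if they lie in a common unit square. Each edge is adjacent to $6(\nu-1)$ others. The *contours* of $\eta$ are the connected components of $\partial\eta$.

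A contour $\Gamma$ meets every unit square, hence every lattice cycle, in an even number of edges. The set $D^c$ is connected and contains no edge of $\Gamma$. Thus $\Gamma$ is the edge boundary of a unique set $V_\Gamma\subset D$, and
$$\eta=\sum_\Gamma\mathbf 1_{V_\Gamma}\pmod 2.$$
Flipping $\eta$ on $V_\Gamma$ erases $\Gamma$ and leaves the other contours unchanged. The lattice isoperimetric inequality gives $|V_\Gamma|\le|\Gamma|^{\nu/(\nu-1)}$. Counting the lines parallel to one axis that meet $V_\Gamma$ gives $|V_\Gamma|\le L|\Gamma|$.

A contour of size $j$ with $s\in V_\Gamma$ is connected and contains one of the first $j$ edges of a fixed coordinate ray from $s$. There are therefore at most $B^j$ such contours, with $B=B(\nu)$. We fix $J\ge2$ so large that, for all $D$ and $s$,
$$\sum_{\Gamma:\ s\in V_\Gamma}e^{-(J-2)|\Gamma|}\le\frac1{200}.\tag{11}$$

**Lemma 1.** *(i) If $0\le\lambda\le1/L$, then $\mu_\lambda(\eta_s=1)\le1/200$ for every $s$. Moreover $\mu_\lambda(\bar\eta)\le1/200$ for every $\lambda\le1/L$.*

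*(ii) If $\lambda\ge1/L$, there is an initial law for which the Gibbs sampler $(\zeta_n)$ of $\mu_\lambda$, observed after each sweep, satisfies for all $N\ge1$*
$$P\big(\bar\zeta_n>0.01\text{ for some }n\le N\big)\le8N|D|^2\exp\Big(-\frac{\lambda^{-(\nu-1)}}{50\nu^2}\Big).$$

*Proof.* (i) Here $\lambda|V_\Gamma|\le|\Gamma|$, so erasing $\Gamma$ multiplies the weight of a configuration by at least $e^{(J-1)|\Gamma|}$. Hence $\Gamma$ is a contour with probability at most $e^{-(J-1)|\Gamma|}$, and (11) gives the first claim. The second follows because $\mu_\lambda(\bar\eta)$ increases with $\lambda$.

(ii) Put $k=\lambda^{-(\nu-1)}$ and $k'=k/(50\nu^2)$. We may assume $|D|e^{-k'}\le1/8$, since the bound is trivial otherwise. In particular $k'\ge1$. Let $R$ be the set of configurations whose contours all have size at most $k$, and define $R'\subset R$ in the same way with $k'$. Put $\mu=\mu_\lambda(\cdot\mid R)$.

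If $|\Gamma|\le k$, then $\lambda|V_\Gamma|\le|\Gamma|$. Erasing contours preserves $R$. So, for distinct $\Gamma_1,\dots,\Gamma_j$,
$$\mu(\Gamma_1,\dots,\Gamma_j\text{ are contours})\le\prod_ie^{-(J-1)|\Gamma_i|}.\tag{12}$$
With (11), this gives $\mu(R\setminus R')\le|D|e^{-k'}$.

Next, $|\eta|$ is at most the sum of $|V_\Gamma|$ over the contours of $\eta$. Expanding the corresponding product and using (12) and (11),
$$\mu\big(e^{\lambda|\eta|}\big)\le\prod_{|\Gamma|\le k}\Big(1+(e^{\lambda|V_\Gamma|}-1)e^{-(J-1)|\Gamma|}\Big)\le\exp\Big(\lambda\sum_\Gamma|V_\Gamma|e^{-(J-2)|\Gamma|}\Big)\le e^{\lambda|D|/200}.$$
Since $\lambda|D|\ge k$, Markov's inequality gives $\mu(\bar\eta>0.01)\le e^{-k/200}\le e^{-k'}$. The set
$$\mathcal B=(R\setminus R')\cup\big(R\cap\{\bar\eta>0.01\}\big)$$
therefore satisfies $\mu_\lambda(\mathcal B)/\mu_\lambda(R')\le4|D|e^{-k'}$.

Start the sampler from $\mu_\lambda(\cdot\mid R')$. This law is bounded by the invariant measure $\mu_\lambda/\mu_\lambda(R')$, so the law after every visit has the same bound. The probability of meeting $\mathcal B$ within $N|D|$ visits is thus at most $8N|D|^2e^{-k'}$.

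It remains to see that the sampler cannot leave $R'$ without meeting $\mathcal B$. Change one site of a configuration in $R'$. Each new contour is contained in the union of the $2\nu$ edges at that site and at most $12\nu(\nu-1)$ old contours. Its size is at most $2\nu+12\nu^2k'\le k$, so the new configuration lies in $R$. ∎

### 3.3 Slow convergence: proof of Theorem 2

By Theorem 3(a), which is proved in the appendix, we can choose $C\ge1$ so that $|\hat\theta-\theta_*|\le\varepsilon/2$ with probability tending to $1$.

We show that the algorithm is held near a cone with vertex $(4\varepsilon,0)$. Put
$$w(t,u)=|t-4\varepsilon|-|u|/8,\qquad\lambda=512\,\varepsilon^2.$$
If $w(\theta)\le4\varepsilon$, then $|t|\le\max(16\varepsilon,|u|/4)$. When $|t|\le|u|/4$, formula (7) gives $g(\theta)\le0$. When $|t|\le16\varepsilon$, it gives $g(\theta)\le\log\cosh32\varepsilon\le\lambda$. Hence
$$w(\theta)\le4\varepsilon\ \Longrightarrow\ g(\theta)\le\lambda.\tag{13}$$

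Run the sampler $\zeta$ of Lemma 1(ii), with this $\lambda$, using the same uniform variables in (8) as the algorithm. Let $G$ be the event that (10) holds and that, for $1\le n\le N$, we have $\bar\zeta_n\le0.01$ and $X_n$ is $\theta_{n-1}$-typical. Since $|D|\le N^\nu$ and $\varepsilon^2|D|\ge\varepsilon^{-2(\nu-1)}$,
$$P(G^c)\le o(1)+8N^{2\nu+1}\exp\Big(-\frac{\lambda^{-(\nu-1)}}{50\nu^2}\Big)+4N\exp\Big(-\frac{\varepsilon^{-2(\nu-1)}}{80000}\Big).$$
This tends to $0$ if $c$ is small. The rest of the argument is deterministic on $G$, with $\varepsilon$ small.

*One step.* Let $n+1\le N$, and suppose that $X_{n+1}$ has density $\rho\le0.01$. Then $0.4\le m'_\rho\le1.03$ on $[-1,1]$, and $|m_\rho(4\varepsilon)-4\varepsilon|\le0.13\,\varepsilon$. With $\sigma=\sigma_{n+1}\in[0,1]$, we have $|1-\sigma m'_\rho|\le1-\sigma/4$. From (2), (9) and (10),
$$|t_{n+1}-4\varepsilon|\le(1-\sigma/4)\,|t_n-4\varepsilon|+0.19\,\sigma\varepsilon,$$
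$$|u_{n+1}|\ge(1-\sigma/4)\,|u_n|-0.02\,\sigma\varepsilon.$$
The projection preserves the first inequality because $4\varepsilon\in[-1,1]$. It preserves the second because the right side is at most $2M$. Combining them,
$$w(\theta_{n+1})-0.8\,\varepsilon\le(1-\sigma/4)\big(w(\theta_n)-0.8\,\varepsilon\big).\tag{14}$$

*The first sweep.* We check that $w(\theta_0)\le4\varepsilon$ and $\eta(X_1)\le\zeta_1$.

In case (a), $w(\theta_0)\le2-M/8<0$ and $g(\theta_0)\le2-M/2=-4\nu J$. The threshold (8) of the algorithm is then below that of $\zeta$, whatever the two neighbourhoods are. So $\eta(X_1)\le\zeta_1$.

In case (b), $w(\theta_0)\le4\varepsilon$, because $w(\theta_*)=3\varepsilon$ and $w$ is $\frac98$-Lipschitz. Also $\eta(X_0)\le\zeta_0$. By (13) and the monotonicity of (8), the sweep preserves this order.

*Induction.* Suppose that $w(\theta_n)\le4\varepsilon$ and $\eta(X_{n+1})\le\zeta_{n+1}$. Then (14) applies, so $w(\theta_{n+1})\le4\varepsilon$. By (13), the next sweep preserves the order again. Thus (14) holds up to time $N$.

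In case (a) it follows that $w(\theta_n)\le\varepsilon$ for all $n\le N$. In case (b),
$$w(\theta_n)\le0.8\,\varepsilon+3.2\,\varepsilon\,e^{-(\sigma_1+\dots+\sigma_n)/4},$$
which is at most $\varepsilon$ once the sum of the gains reaches $12$. Finally, $w(\theta_n)\le\varepsilon$ implies $|\theta_n-\theta_*|\ge16\varepsilon/9$, hence $|\theta_n-\hat\theta|\ge\varepsilon$. ∎

### 3.4 Slow consistency: proof of Theorem 3(b)

Put $\varepsilon=\frac18L^{-1/2}$. Then $\varepsilon^2|D|\to\infty$, so we may assume (10). The derivative in $t$ of the log-likelihood per site is $z_1-m_\rho(t)$, where now $\rho=\mu_{g(\theta)}(\bar\eta)$.

This derivative is positive for $t\le0$. For large $L$ it is negative for $t\ge5\varepsilon$, since there $m_\rho(t)\ge\tanh5\varepsilon>z_1$. Hence $0<\hat t<5\varepsilon$, and the derivative vanishes at $\hat\theta$.

Now $g(\hat\theta)\le\log\cosh10\varepsilon\le50\varepsilon^2<1/L$. By Lemma 1(i), $\rho\le1/200$ at $\hat\theta$. Therefore
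$$3.95\,\varepsilon\le z_1=m_\rho(\hat t)\le1.015\,\hat t,$$
and $\hat t-\varepsilon\ge2\varepsilon=\frac14L^{-1/2}$. ∎

### 3.5 Hidden data: proof of Theorem 4(b)

Take $x_s=(\eta_s,a_s)$, with $U$ as in (3), $H=-\sum_s(\eta_s+a_s)$ and $b(x_s)=a_s$. The two layers are independent, and the left side of (5) equals $|D|/\cosh^2\theta$. Define $\theta_*>0$ by $\tanh\theta_*=\rho_+-\rho_-$, and put $\Theta=[-1,\theta_*+1]$. The observations are i.i.d., so $\hat\theta\to\theta_*$. All limits here are in probability as $L\to\infty$.

Take $\theta_0=0$. Draw the $\eta$-layer of $X_0$ from $\mu^+$ and that of $\tilde X_0$ from $\mu^-$. In each sweep, visit the even sites and then the odd sites. The $\eta$-layers follow (8), with $g(\theta)=\theta$. Couple each, through the uniform variables, with the stationary sampler on $\mathbf Z^\nu$ that has field $0$ and the same initial sample.

We show by induction on $n$ that $\theta_n\to0$, and that the fraction of sites of $D$ where coupled layers disagree tends to $0$. Assume this at time $n$. A disagreement after the next sweep lies within distance $2$ of one of the following:

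- an earlier disagreement;
- the set $D^c$;
- a site whose uniform variable is within $|\theta_n|$ of one of the $2\nu+1$ zero-field thresholds.

So the fraction of disagreements still tends to $0$. By ergodicity and the law of large numbers,
$$\bar H(X_{n+1})-\bar H(\tilde X_{n+1})\to-\rho_++\rho_-+\tanh\theta_*=0.$$
Hence $\theta_{n+1}\to0$, which completes the induction. As $\Theta$ is bounded, $E|\theta_n-\hat\theta|^2\to\theta_*^2$ for every $n$. ∎

## Appendix: Upper bounds

### A.1 Introduction

We return to the general model (1). The constants $c,C$ may change from line to line. They never depend on $L$, the data, the initial state or the order of the visits. The local specifications are bounded below by some $q>0$, uniformly on $\Theta$, and their logarithms are Lipschitz in $\theta$.

Put $p(\theta)=|D|^{-1}\log Z(\theta)$. Up to an additive constant, the log-likelihood per site is $\ell(\theta)=-\langle\theta,\bar H(x_0)\rangle-p(\theta)$. We first recall why there is a $\kappa>0$ such that
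$$\ell(\hat\theta)-\ell(\theta)\ge\tfrac\kappa2|\theta-\hat\theta|^2\qquad(\theta\in\Theta).\tag{15}$$

Choose a set $S$ of at least $c|D|$ sites, at distance greater than $r$ from one another and from $D^c$. Given the values outside $S$, the values in $S$ are independent and contribute additively to $H$. For a unit vector $e$, therefore,
$$\operatorname{var}_\theta\langle e,H\rangle\ge\sum_{s\in S}E_\theta\operatorname{var}_\theta\big(\langle e,H\rangle\mid X_{s'},\,s'\ne s\big).$$
By identifiability, there is a pattern around $s$ for which changing $x_s$ changes $\langle e,H\rangle$. By compactness of the sphere, the change can be taken at least $c$. The pattern has probability at least $q^{(2r+1)^\nu}$. Thus $\nabla^2p=\operatorname{var}_\theta(H)/|D|\ge\kappa I$, and (15) follows.

*Proof of Theorem 3(a).* Take a $|D|^{-1}$-net of $\Theta$ with at most $C|D|^d$ points. Suppose that $|\hat\theta-\theta_*|\ge\tau$. By (15), and because $\ell$ is $C$-Lipschitz, some point $\theta$ of the net satisfies
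$$\pi_\theta(x_0)/\pi_{\theta_*}(x_0)\ge\exp(\kappa\tau^2|D|/2-C).$$
Each of these ratios has mean $1$ under $\pi_{\theta_*}$. The marginal of $P_*$ on $D$ is at most $\exp(CL^{\nu-1})\pi_{\theta_*}$, since a boundary condition changes the energy by $O(L^{\nu-1})$. Markov's inequality and a union bound give
$$P_*(|\hat\theta-\theta_*|\ge\tau)\le\exp(CL^{\nu-1}-\kappa\tau^2L^\nu/2).$$
Take $\tau^2$ to be a large multiple of $1/L$. ∎

### A.2 Statement of the entropy estimate

Write $K(\mu\mid\pi)$ for relative entropy. For a random configuration $X$ with law $\mu$, put $\bar K_\theta(X)=K(\mu\mid\pi_\theta)/|D|$. This is at most $\log(1/q)$, and it is $C$-Lipschitz in $\theta$. Theorems 1 and 4(a) rest on the following estimate.

**Proposition 1.** *There are constants $C_1,C$ with the following property. Let $\theta\in\Theta$ and $0<\alpha\le1$. Let $(X,\theta')$ be a random pair with $\theta'\in\Theta$ and $|\theta'-\theta|\le\alpha$, and obtain $X'$ from $X$ by a sweep with parameter $\theta'$. Then, for every integer $k\ge1$,*
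$$\bar K_\theta(X')\le(1-c_k)\bar K_\theta(X)+c_k\frac Ck+C\sqrt\alpha,\qquad c_k=\exp(-C_1k^{\nu-1}).$$

The proof does not use translation invariance, and it allows the set of values to depend on the site. The proposition therefore also holds for the laws $\pi_\theta(\cdot\mid Y=y_0)$, uniformly in $y_0$.

We first bound the entropy by local variances. We then bound these variances by the entropy lost in a sweep with fixed parameter. The third step allows the parameter to be random.

### A.3 Proof

#### A.3.1 First step

Write $\pi=\pi_\theta$. Let $d_s(f)$ be the distance in $L^2(\pi)$ from $f$ to the functions that do not depend on $x_s$. Thus $d_s(f)^2$ is the mean conditional variance of $f$ given the other sites. We claim that, for $f=\sqrt{\mu/\pi}$,
$$K(\mu\mid\pi)\le e^{Ck^{\nu-1}}\sum_sd_s(f)^2+C|D|/k.\tag{16}$$

Cut $D$ into boxes with sides at most $k$, separated by corridors of width $r$. The union $W$ of the corridors has at most $\nu r|D|/k$ sites. By the chain rule,
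$$K(\mu\mid\pi)=K(\mu_W\mid\pi_W)+E_\pi\operatorname{Ent}_\pi(f^2\mid X_W),$$
where $\operatorname{Ent}h=E(h\log h)-Eh\log Eh$. The first term is at most $|W|\log(1/q)$.

Given $X_W$, the boxes are independent, and $\operatorname{Ent}$ is subadditive over independent factors. It therefore suffices to prove, for the conditional law $\omega$ of one box $B$ and any function $f$ on $F^B$, that
$$\operatorname{Ent}_\omega(f^2)\le e^{Ck^{\nu-1}}\sum_{s\in B}E_\omega\operatorname{var}_s(f).\tag{17}$$
Here $\operatorname{var}_s$ is the variance given the other sites.

Join $x,y\in F^B$ by changing the sites in lexicographic order, through $x=z^0,z^1,\dots,z^{|B|}=y$. By the Cauchy–Schwarz inequality,
$$\operatorname{var}_\omega f\le\frac{|B|}2\sum_j\sum_{x,y}\omega(x)\omega(y)\big(f(z^{j-1})-f(z^j)\big)^2.$$
Fix $j$. Let $z'$ agree with $x$ on the first $j-1$ sites and with $y$ on the others. The map $(x,y)\mapsto(z^{j-1},z')$ is a bijection. Only $O(k^{\nu-1})$ interaction terms involve both groups of sites, so
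$$\omega(x)\omega(y)\le e^{Ck^{\nu-1}}\omega(z^{j-1})\omega(z').$$
The inner sum is thus at most $2q^{-1}e^{Ck^{\nu-1}}E_\omega\operatorname{var}_s(f)$, where $s$ is the $j$-th site.

Finally, every positive law on a finite set satisfies
$$\operatorname{Ent}_\omega(f^2)\le\big(2+\log(1/\min\omega)\big)\operatorname{var}_\omega f$$
(Diaconis–Saloff-Coste [16], appendix). Here $\min\omega\ge q^{|B|}$. Absorbing the powers of $k$ in the exponential gives (17), hence (16).

#### A.3.2 Second step

Make one sweep with parameter $\theta$, in the order $s_1,\dots,s_{|D|}$. Let $\mu_j$ be the law after $j$ visits, and put $f_j=\sqrt{\mu_j/\pi}$. Then $f_j=T_{s_j}f_{j-1}$, where
$$T_sf=\big(E_\pi[f^2\mid X_{s'},\,s'\ne s]\big)^{1/2}.$$
The chain rule, and the bound of the squared Hellinger distance by relative entropy, give
$$\Delta_j:=K(\mu_{j-1}\mid\pi)-K(\mu_j\mid\pi)=K(\mu_{j-1}\mid\mu_j)\ge\|f_{j-1}-f_j\|^2_{L^2(\pi)}.$$

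Fix a site $s$. Just after its visit, $d_s(f_j)=0$. Consider a later visit, to $s_j$.

- If $s_j$ is at distance greater than $r$ from $s$, then $T_{s_j}$ preserves the functions that do not depend on $x_s$. It is also $1$-Lipschitz in $L^2(\pi)$, by the conditional triangle inequality. So $d_s$ does not increase.
- Otherwise, $d_s$ increases by at most $\|f_{j-1}-f_j\|\le\sqrt{\Delta_j}$.

Hence $d_s(f_{|D|})$ is at most the sum of $\sqrt{\Delta_j}$ over the sites $s_j$ within distance $r$ of $s$. Let $K$ and $K'$ be the relative entropies before and after the sweep. Squaring and summing over $s$,
$$\sum_sd_s(f_{|D|})^2\le(2r+1)^{2\nu}(K-K').$$
By (16), $K'\le(c_k^{-1}-1)(K-K')+C|D|/k$ if $C_1$ is large. That is,
$$K'\le(1-c_k)K+c_k\,C|D|/k.\tag{18}$$

#### A.3.3 Third step

The parameter $\theta'$ may carry information about $X$. We limit this information by rounding. Put $\delta=\sqrt\alpha/|D|$. Let $\theta''$ be the point nearest to $\theta'$ in a $\delta$-net of $\{\vartheta\in\Theta:|\vartheta-\theta|\le\alpha\}$. The net can be $\{\theta\}$ if $\alpha\le\delta$, and it needs at most $(3\alpha/\delta)^d$ points otherwise. In both cases the Shannon entropy of $\theta''$ is at most $3d\alpha/\delta=3d\sqrt\alpha\,|D|$.

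Obtain $X''$ from $X$ by a sweep with parameter $\theta''$. Conditioning $X$ on $\theta''$ raises its mean relative entropy by their mutual information, which is at most the entropy of $\theta''$. Now apply (18) conditionally on $\theta''$, with reference law $\pi_{\theta''}$. Changing the reference between $\pi_\theta$ and $\pi_{\theta''}$ costs at most $C\alpha|D|$. Removing the conditioning costs nothing, by convexity. Thus
$$\bar K_\theta(X'')\le(1-c_k)\bar K_\theta(X)+c_kC/k+C\sqrt\alpha.$$

Let $\mu'$ and $\mu''$ be the laws of $X'$ and $X''$. A transition probability of a sweep is a product of $|D|$ local specifications, so $|\log(\mu'/\mu'')|\le C|D|\delta=C\sqrt\alpha$. Consequently
$$K(\mu'\mid\pi)\le C\sqrt\alpha+\sum_x\mu'\log\frac{\mu''}\pi\le K(\mu''\mid\pi)+C\sqrt\alpha\Big(1+\sum_x\mu''\Big|\log\frac{\mu''}\pi\Big|\Big).$$
The last sum is at most $K(\mu''\mid\pi)+2/e\le C|D|$. This proves Proposition 1. ∎

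#### A.3.4 Conclusion

*Proof of Theorem 1.* Put $\delta_n=(\log n)^{-1/(\nu-1)}$ and $m=\lfloor n^{\gamma/4}\rfloor$, with $n$ large. Condition on the algorithm up to time $n-m$, and put $\theta=\theta_{n-m}$. The parameters $\theta_{n-m},\dots,\theta_n$ are within $\alpha=Cn^{-3\gamma/4}$ of $\theta$.

Let $\mu$ be the conditional law of $X_{n+1}$. Take $k=\lfloor c/\delta_n\rfloor$, with $c$ so small that $c_k\ge n^{-\gamma/8}$. Applying Proposition 1 to the $m+1$ sweeps,
$$K(\mu\mid\pi_\theta)/|D|\le Ce^{-mc_k}+C/k+Cm\sqrt\alpha\le C\delta_n.$$
For every $\vartheta\in\mathbf R^d$ we have $K(\mu\mid\pi_\vartheta)\ge0$. Subtracting this from the last bound gives
$$\langle\theta-\vartheta,\mu(\bar H)\rangle\le C\delta_n+p(\vartheta)-p(\theta).\tag{19}$$
Take $\vartheta=\hat\theta$ and use (15):
$$\langle\theta-\hat\theta,\ \mu(\bar H)-\bar H(x_0)\rangle\le C\delta_n-\big(\ell(\hat\theta)-\ell(\theta)\big)\le C\delta_n-\tfrac\kappa2|\theta-\hat\theta|^2.\tag{20}$$

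Put $e_n=E|\theta_n-\hat\theta|^2$. The projection in (2) does not increase the distance to $\hat\theta$. Expand the square, and replace $\theta_n$ by $\theta$ in the cross term at a cost $C\alpha\sigma_{n+1}$. Since also $\big||\theta-\hat\theta|^2-|\theta_n-\hat\theta|^2\big|\le C\alpha$, inequality (20) yields
$$e_{n+1}\le(1-\kappa\sigma_{n+1})e_n+C_2\sigma_{n+1}\delta_n.$$

We have $1-\delta_{n+1}/\delta_n=O(1/(n\log n))=o(\sigma_{n+1})$. So there is an $n_0$, independent of $L$, beyond which this recursion holds, $\kappa\sigma_{n+1}\le1$, and $(1-\kappa\sigma_{n+1}/2)\delta_n\le\delta_{n+1}$. Choose $A\ge2C_2/\kappa$ with $A\delta_{n_0}\ge(\operatorname{diam}\Theta)^2$. By induction, $e_n\le A\delta_n$ for all $n\ge2$. ∎

*Proof of Theorem 4(a).* Define $\tilde p$ like $p$, with the sum in $Z$ restricted to configurations whose image is $y_0$. Now $\ell=\tilde p-p$, and (5) gives (15). Inequality (19) holds as before. It also holds with $\tilde p$ and the conditional law $\tilde\mu$ of $\tilde X_{n+1}$.

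Put $v=\theta-\hat\theta$. Fix $\tau\in(0,1]$ with $\tau\operatorname{diam}\Theta\le1$ and $\tau\le\kappa/(4\kappa')$. Apply (19) to $\mu$ with $\vartheta=\theta-\tau v$, apply it to $\tilde\mu$ with $\vartheta=\theta+\tau v$, and add:
$$\tau\langle v,\mu(\bar H)-\tilde\mu(\bar H)\rangle\le C\delta_n+\big[\tilde p(\theta+\tau v)+\tilde p(\theta-\tau v)-2\tilde p(\theta)\big]-\big[\ell(\theta-\tau v)-\ell(\theta)\big].$$
The first bracket is at most $\kappa'\tau^2|v|^2$, by (6). The second is at least $\tau\kappa|v|^2/2$, by concavity and (15). Hence
$$\langle v,\mu(\bar H)-\tilde\mu(\bar H)\rangle\le C\delta_n-\tfrac\kappa4|v|^2.$$
This replaces (20), and the preceding recursion applies with $\kappa/2$ in place of $\kappa$. ∎
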